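\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\renewcommand{\hat}{\widehat}

\newtheorem{theo}{Theorem}[section]
\newtheorem*{theointro}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{cond}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newtheorem*{rems}{Remarks}

\title[A product identity for kernel estimators]{A product identity and deviation bounds for kernel estimators under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

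\begin{document}

\begin{abstract}
We give a short proof of the theorem of Maume-Deschamps on kernel estimators of a density and a regression function under $\CC$-weak dependence. One product identity replaces the moment inequalities behind the original proof, and it yields a better exponent for bounded responses. The printed statement needs several corrections, each of which we justify by a counterexample.
\end{abstract}
\maketitle

Orbits of a chaotic map are usually not strongly mixing, although their correlations decay when tested on a suitable space $\CC$ of functions. Under a summability condition of this kind, Maume-Deschamps \cite[Theorem 1.1]{M1} gave exponential deviation bounds for kernel estimators. For observations $X_i\in\Sigma\subset\R^d$ with density $f$, and real responses $Y_i$ with $\E(Y_i\mid X_i)=r(X_i)$, the estimators are
\[
\hat f_n(x)=\frac1{nh^d}\sum_{i=1}^n K\Big(\frac{x-X_i}h\Big),\qquad
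\hat g_n(x)=\frac1{nh^d}\sum_{i=1}^n Y_i\,K\Big(\frac{x-X_i}h\Big),
\]
and $\hat r_n=\hat g_n/\hat f_n$, with $0/0=0$. Here is the result in informal terms. The number $\beta$ measures how fast the $\CC$-norm of the rescaled kernel grows as $h\to0$.

\begin{theointro}
Let $\theta$ be $f$ or $r$. If the data are weakly dependent, $\inf f>0$ and $\theta$ is $\alpha$-regular, then for $x$ outside a set of measure $O(h^\gamma)$, for all $n$, $t$ and all $u\ge ch$,
\[
\P\big(|\hat\theta_n(x)-\theta(x)|>t+u^\alpha\big)\le 2\exp[-Lt^2nh^{\beta+2d}].
\]
For $\theta=r$ and bounded responses, $\beta+2d$ may be lowered to $\beta+d$.
\end{theointro}

Read literally, the statement in \cite{M1} is false. For instance, it has $t-u^\alpha$ in place of $t+u^\alpha$, and it claims every rate $n^{-a}$ with $a<\frac12$, which fails even for independent data. All the changes we make are listed after Theorem \ref{main}.

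The proof in \cite{M1} imports a family of $L^p$ inequalities from \cite{DP,M2} and the tail bound obtained by optimising over $p$. These rest on the Burkholder-type inequality of Dedecker and Doukhan \cite{DD}. The quoted tail bound involves the square of the semi-norm of the kernel, so for $d=1$ it gives $nh^{2\beta+2}$ rather than the announced $nh^{\beta+2}$. The quick classical alternative, Gordin's martingale approximation \cite{G} followed by Azuma's inequality \cite{A}, has the same loss. For bounded responses one can avoid the loss with Rio's inequality \cite[Th\'eor\`eme 2.4]{R}, which is proved by induction over the even moments. Bernstein inequalities for $\CC$-mixing processes were later obtained by blocking \cite{HS,BZ,YS} and applied to kernel estimators \cite{HSFS,YS}. They are efficient for geometric coefficients, but lose a power of $n$ for polynomial ones.

Our proof uses none of these inequalities. We write down a product whose expectation is exactly $1$, and bound each factor by the mean value theorem. This compares a centred sum $\sum\xi_i$ with $\sum|\xi_i|$. For a nonnegative kernel the second sum is controlled by $\hat f_n$ itself, so no variance has to be estimated. The conditional sums in the product are Gordin's correctors, and using them as multiplicative weights is in the spirit of the perturbed test functions of Kushner \cite{K}. We are not aware of an earlier statement of the resulting inequality, Proposition \ref{key}. The splitting into bias and fluctuation is the usual one, as in \cite{M1}.

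Section \ref{hyp} contains the assumptions and the precise statements, Section \ref{proofs} the proofs, and Section \ref{examples} the examples.

\tableofcontents

\section{Hypotheses and results}\label{hyp}

We write $m$ for Lebesgue measure and $Q(x,s)$ for the open ball of the sup norm of $\R^d$. Throughout, $(X_i)_{i\ge1}$ and $(Y_i)_{i\ge1}$ are stationary, $Y_1$ is integrable, and $\inf_\Sigma f>0$. In particular $m(\Sigma)<\infty$.

\subsection{Weak dependence}
Let $\CC$ be a space of bounded measurable functions on $\Sigma$, normed by $\|\varphi\|_\CC=\|\varphi\|_\infty+C(\varphi)$ for a semi-norm $C$. Put $\MM_i=\sigma(X_j,\ j\le i)$ and $\widetilde\MM_i=\sigma(X_j,Y_j,\ j\le i)$.

\begin{defi}
The data are \emph{$\CC$-weakly dependent} if there is a summable positive sequence $(\Phi(k))_{k\ge0}$ such that, for all $\varphi\in\CC$, $i\ge1$ and $k\ge0$,
\begin{align}
\big\|\E(\varphi(X_{i+k})\mid\MM_i)-\E\,\varphi(X_{i+k})\big\|_\infty&\le\Phi(k)\|\varphi\|_\CC,\label{mixX}\\
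\big\|\E(Y_{i+k}\varphi(X_{i+k})\mid\widetilde\MM_i)-\E(Y_{i+k}\varphi(X_{i+k}))\big\|_\infty&\le\Phi(k)\|\varphi\|_\CC.\label{mixY}
\end{align}
\end{defi}

\begin{rem}
By $L^1$--$L^\infty$ duality, the two conditions of \cite{M1} are \eqref{mixX} and \eqref{mixY} with $C(\varphi)$ on the right. Ours, which use the full norm as in \cite{HS}, are therefore weaker. If $\CC$ contains the constants, as it does in every example of \cite{M1}, then \eqref{mixY} with $k=0$ and $\varphi=1$ forces $Y_1\in L^\infty$.
\end{rem}

\subsection{Regularity conditions}

\begin{cond}\label{kernel}
The kernel $K$ is a bounded probability density on $\R^d$ that vanishes outside some $Q(0,\rho)$. For $x\in\Sigma$ and $h>0$, the function $K_{h,x}=K((x-\cdot)/h)$ lies in $\CC$, and $C(K_{h,x})\le C_Kh^{-\beta}$ with fixed $C_K$ and $0\le\beta<1$.
\end{cond}

\begin{cond}\label{boundary}
The boundary layer $\partial_s=\{x\in\Sigma:\ Q(x,s)\not\subset\Sigma\}$ has measure $O(s^\gamma)$ as $s\to0$, for some $\gamma>0$.
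\end{cond}

Intervals, cubes and bounded Lipschitz domains satisfy Assumption \ref{boundary}.

\begin{defi}
Let $0<\alpha\le1$ and $\theta:\Sigma\to\R$. Denote by $B_\theta(u,h)$ the set of $x\in\Sigma$ such that $|\theta(y)-\theta(x)|>u^\alpha$ for some $y\in\Sigma\cap Q(x,h)$. We call $\theta$ \emph{$\alpha$-regular} if, whenever $u_n$ and $h_n$ decrease to $0$ with $h_n=o(u_n)$, we have $m(B_\theta(u_n,h_n))=O(h_n^\gamma)$ for some $\gamma>0$.
\end{defi}

The constants may depend on the sequences. The definition in \cite{M1} also restricts the upper limit of these sets, which we shall not need.

\subsection{Main result}

\begin{theo}\label{main}
Let the data be $\CC$-weakly dependent and let Assumptions \ref{kernel} and \ref{boundary} hold. Let $\theta\in\{f,r\}$ be $\alpha$-regular, with estimator $\hat\theta_n$. There are constants $c,L,R,\gamma>0$ and sets $A_h$ with $m(A_h)\le Rh^\gamma$ such that, for all $n\ge1$, $h>0$, $x\in\Sigma\setminus A_h$, $t\ge0$ and $u\ge ch$,
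\begin{equation}\label{dev}
\P\big(|\hat\theta_n(x)-\theta(x)|>t+u^\alpha\big)\le2\exp[-Lt^2nh^{\beta+2d}].
\end{equation}
If $\theta=r$ and $Y_1\in L^\infty$, then moreover
\begin{equation}\label{devb}
\P\big(|\hat r_n(x)-r(x)|>t+u^\alpha\big)\le2\exp[-Lt^2nh^{\beta+d}].
\end{equation}
If $h=h_n\to0$ and $nh_n^{\beta+d}/\log n\to\infty$, then:
\begin{enumerate}[\rm(i)]
\item for almost every $x\in\Sigma$, $\hat\theta_n(x)\to\theta(x)$ almost surely and in $L^p$ for all $1\le p<\infty$;
\item $\E\int_\Sigma|\hat\theta_n-\theta|\,dm\to0$, where for $\theta=r$ and $d\ge2$ we assume $Y_1\in L^\infty$;
\item for almost every $x\in\Sigma$, $\hat\theta_n(x)-\theta(x)=O_\P\big(h_n^\alpha+(nh_n^{\beta+d})^{-1/2}\big)$.
\end{enumerate}
\end{theo}

\begin{rems}
The single bound \eqref{dev} covers the three inequalities of \cite[Theorem 1.1]{M1}. It has a smaller prefactor, and for unbounded responses it needs neither a bound on $r$ nor a second exponential term. We have made the following corrections. Section \ref{counter} shows that the printed version fails in each case.
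\begin{enumerate}[(a)]
\item The threshold is $t+u^\alpha$, not $t-u^\alpha$.
\item The range of $u$ is $u\ge ch$, as in the introduction of \cite{M1}. One cannot always take for $c$ the diameter of the support of $K$.
\item The printed factors $1/(nh)$ and $h^{\beta+2}$ are those of dimension one. In general they become $1/(nh^d)$ and $h^{\beta+2d}$.
\item The condition $nh_n^{\beta+2}=O(n^\eps)$ must be a lower bound. Once it is read that way, and with (c), it implies our bandwidth condition.
\item The claimed rate $O_\P(n^{-a})$ for all $a<\frac12$ is replaced by (iii).
\item Assumption \ref{boundary} is not stated in \cite{M1}, whose proof takes for granted that the window around $x$ lies in $\Sigma$.
\item The proviso in (ii) is added. It holds automatically if $1\in\CC$.
\end{enumerate}
\end{rems}

\subsection{Dynamical systems}
Let $\Sigma$ be bounded and let $T=(T^1,\dots,T^d):\Sigma\to\Sigma$ preserve $\mu=fm$. Suppose that, for a summable sequence $\Phi$ and all $\varphi\in\CC$, $\psi\in L^1(\mu)$ and $k\ge0$,
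\begin{equation}\label{decay}
|\mathrm{Cov}_\mu(\varphi,\psi\circ T^k)|\le\Phi(k)\,\|\varphi\|_\CC\,\|\psi\|_{L^1(\mu)}.
\end{equation}
We observe $X_1\sim\mu$, $X_{i+1}=T(X_i)$ and $Y_i=T^j(X_i)+\eta_i$. The noises $\eta_i$ are i.i.d., bounded, centred and independent of $X_1$.

\begin{coro}\label{dyn}
Under Assumptions \ref{kernel} and \ref{boundary}, the conclusions of Theorem \ref{main} hold for $\theta=f$ if $f$ is $\alpha$-regular. They hold for $\theta=T^j$ if $T^j$ is $\alpha$-regular and multiplication by $T^j$ is a bounded operator on $\CC$.
\end{coro}

The corresponding corollary of \cite{M1} is stated for integrable noise and without the condition on multiplication. We do not claim it in that generality.

\section{Proofs}\label{proofs}

\subsection{Main ingredient: a product with expectation one}

\begin{prop}\label{key}
Let $\xi_1,\dots,\xi_n$ be centred random variables adapted to a filtration $(\FF_i)$, and let $B>0$ satisfy $\sum_{k=i}^n\|\E(\xi_k\mid\FF_i)\|_\infty\le B$ for $1\le i\le n$. Then for all $\eps,a>0$,
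\[
\P\Big(\Big|\sum_{i=1}^n\xi_i\Big|>\eps\sum_{i=1}^n|\xi_i|+a\Big)\le2\exp\Big[-\frac{\eps a}{2B}\Big].
\]
\end{prop}

\begin{proof}
The event is empty unless $\eps<1$. Let $\lambda=\eps/(2B)$, let $\FF_0$ be trivial, and set
\[
U_i=1+\lambda\sum_{k=i+1}^n\E(\xi_k\mid\FF_i),\qquad 0\le i\le n.
\]
Both $U_i$ and $U_i+\lambda\xi_i$ lie in $I=[1-\frac\eps2,1+\frac\eps2]$, and $\E(U_i+\lambda\xi_i\mid\FF_{i-1})=U_{i-1}$. Conditioning successively, and then using $U_0=U_n=1$ to shift the denominators, we get
\[
1=\E\prod_{i=1}^n\frac{U_i+\lambda\xi_i}{U_{i-1}}=\E\prod_{i=1}^n\frac{U_i+\lambda\xi_i}{U_i}.
\]
On $I$ the derivative of the logarithm is within $\eps$ of $1$, so
\[
\log(U_i+\lambda\xi_i)-\log U_i\ge\lambda(\xi_i-\eps|\xi_i|).
\]
Hence $\E\exp[\lambda\sum_i(\xi_i-\eps|\xi_i|)]\le1$. Apply Markov's inequality, and repeat with $-\xi_i$ in place of $\xi_i$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
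Fix $x\in\Sigma$ and $h\le1$, and drop $n$ and $x$ from the notation. Put $\bar f=\E\hat f$, $\bar g=\E\hat g$, $\bar r=\bar g/\bar f$ and
\[
N=\frac{nh^{\beta+d}}{2(\|K\|_\infty+C_K)\sum_k\Phi(k)}.
\]
The first lemma bounds the fluctuations.

\begin{lem}\label{fluct}
For all $t>0$,
\begin{equation}\label{ff}
\P(|\hat f-\bar f|>t)\le2\exp\Big[-\frac{Nt^2}{4t+8\bar f}\Big].
\end{equation}
Suppose that $\bar f>0$, $b\ge1$, and $|Y_i|\le b$ almost surely on $\{X_i\in Q(x,\rho h)\}$ for each $i$. Then
\begin{equation}\label{rr}
\P(|\hat r-\bar r|>t)\le2\exp\Big[-\frac{N\bar f\,t^2}{200\,b^2}\Big].
\end{equation}
\end{lem}

\begin{proof}
Let $\xi_i$ be the centred summands of $\hat f$, or those of $\hat g/b$. By \eqref{mixX}, respectively \eqref{mixY}, Proposition \ref{key} applies with $B=1/(2N)$. In both cases $\sum|\xi_i|\le\hat f+\bar f$, because $K\ge0$. So each of the inequalities
\begin{equation}\label{two}
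|\hat f-\bar f|\le\eps(\hat f+\bar f)+a,\qquad |\hat g-\bar g|/b\le\eps(\hat f+\bar f)+a
\end{equation}
fails with probability at most $2e^{-N\eps a}$.

For \eqref{ff}, take $a=t/2$ and $\eps=t/(2t+4\bar f)\le\frac12$. Since $\hat f+\bar f\le|\hat f-\bar f|+2\bar f$, the first inequality in \eqref{two} implies
\[
(1-\eps)|\hat f-\bar f|\le2\eps\bar f+t/2=(1-\eps)t.
\]

For \eqref{rr}, we may assume $t\le2b$, as $|\hat r|,|\bar r|\le b$. Take $\eps=t/(10b)\le\frac15$ and $a=\eps\bar f$, and suppose that both inequalities in \eqref{two} hold. The first gives $\bar f\le2\hat f$. Thus $\hat f>0$, the right-hand sides are at most $5\eps\hat f$, and
\[
|\hat r-\bar r|=\frac{|(\hat g-\bar g)-\bar r(\hat f-\bar f)|}{\hat f}\le10\,b\,\eps=t.
\]
The probability in \eqref{rr} is therefore at most $4e^{-N\bar f\eps^2}$. Being at most $1$, it is also at most the square root of this number.
\end{proof}

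The second lemma provides the exceptional sets.

\begin{lem}\label{sets}
There are $c,R,\gamma>0$ and sets $A_h$ with $m(A_h)\le Rh^\gamma$ such that $x\in\Sigma\setminus A_h$ implies
\[
h\le1,\qquad Q(x,2\rho\sqrt h)\subset\Sigma,\qquad|\theta-\theta(x)|\le(ch)^\alpha\ \text{ on }Q(x,\rho h).
\]
Almost every $x\in\Sigma$ lies outside $A_h$ for all small enough $h$.
\end{lem}

\begin{proof}
There is an integer $j\ge1$ such that $m(B_\theta(js,s))\le s^{1/j}$ for all small $s$. Otherwise we could choose, for each $j$, an $s_j$ violating this bound, with $js_j$ decreasing to $0$. Regularity would then give $s_j^{1/j}=O(s_j^\gamma)$ for some $\gamma>0$, which is absurd.

Set $A_h=\Sigma$ for $h>1$. For $h\le1$, let $\delta$ be the power of $2$ in $[h,2h)$, and set
\[
A_h=B_\theta(j\rho\delta,\rho\delta)\cup\partial_{2\rho\sqrt\delta},\qquad c=2j\rho.
\]
The bound on $m(A_h)$ follows from the choice of $j$, Assumption \ref{boundary} and $m(\Sigma)<\infty$. The last assertion is the Borel--Cantelli lemma along the powers of $2$.
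\end{proof}

\begin{proof}[Proof of Theorem \ref{main} when $\theta=f$ or $Y_1\in L^\infty$]
Let $x\in\Sigma\setminus A_h$. We have
\[
\bar f=\int K(y)f(x-hy)\,dy,\qquad\bar g=\int K(y)\,(rf)(x-hy)\,dy.
\]
So $\bar f\ge\inf f$, and $\bar\theta$ is a weighted average of $\theta$ over $Q(x,\rho h)$. Consequently
\begin{equation}\label{bias}
|\bar\theta-\theta(x)|\le(ch)^\alpha\le u^\alpha.
\end{equation}
For $\theta=r$, \eqref{rr} with $b=\max(1,\|Y_1\|_\infty)$ now gives \eqref{devb}, and hence \eqref{dev}. For $\theta=f$, both $\hat f$ and $\bar f$ lie in $[0,\|K\|_\infty h^{-d}]$, so only values of $t$ in this interval matter. For these, $4t+8\bar f\le12\|K\|_\infty h^{-d}$, and \eqref{ff} gives \eqref{dev}.

Next, fix $x$ lying outside $A_h$ for all $h\le h_0$. If $\theta=f$, then $\bar f$ stays bounded by \eqref{bias}. In both cases Lemma \ref{fluct} thus provides $\kappa=\kappa(x)>0$ such that, for $h\le h_0$ and all $t>0$,
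\begin{equation}\label{local}
\P(|\hat\theta-\bar\theta|>t)\le2\exp[-\kappa Nt^2/(1+t)].
\end{equation}
For $h=h_n$ this is summable in $n$, since $N/\log n\to\infty$. Together with \eqref{bias}, this proves almost sure convergence. Once $N\ge1$, \eqref{local} also gives $\P(\sqrt N|\hat\theta-\bar\theta|>t)\le2e^{-\kappa t^2/(1+t)}$. Hence $\|\hat\theta-\theta(x)\|_p=O(h^\alpha+N^{-1/2})$ for every $p<\infty$, which completes (i) and (iii).

Finally, (ii) follows from (i) by dominated convergence in $x$. For $r$, use $|\hat r-r|\le2b$ and $m(\Sigma)<\infty$. For $f$, use Scheff\'e's argument: since $\int_\Sigma\hat f\le1$, we have $\int_\Sigma|\hat f-f|\le2\int_\Sigma(f-\hat f)_+$, and $(f-\hat f)_+\le f$.
\end{proof}

This proves the whole theorem whenever $\CC$ contains the constants. For other spaces $Y_1$ may be unbounded, but it is still locally bounded, which is all that Lemma \ref{fluct} requires.

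\begin{proof}[Proof of Theorem \ref{main} for unbounded responses]
By \eqref{mixY} with $k=0$, there is $b_0$ such that, for every $z\in\Sigma$ and $s>0$,
\begin{equation}\label{lag0}
|Y_i|\,K\Big(\frac{z-X_i}s\Big)\le b_0\max(1,s^{-\beta})\quad\text{almost surely}.
\end{equation}
Let $x\in\Sigma\setminus A_h$ and $s=\sqrt h$, and integrate \eqref{lag0} over $z\in Q(x,2\rho s)$, using Fubini's theorem. On the event $\{X_i\in Q(x,\rho h)\}$ the left side integrates to $s^d|Y_i|$. So \eqref{rr} holds with
\[
b=b(h)=\max\big(1,(4\rho)^db_0\big)\,h^{-\beta/2}.
\]
This gives \eqref{dev}, because $h^{2\beta+d}\ge h^{\beta+2d}$. The fixed value $b(h_0)$ serves for all $h\le h_0$, so \eqref{local}, (i) and (iii) hold as before.

For (ii) with $d=1$, we need an integrable bound on $\hat r_n$; note that $r\in L^1(\Sigma,m)$ since $\inf f>0$. Let $z_-=\inf\Sigma$ and $z_+=\sup\Sigma$. If $\int_0^\rho K=0$, the observations $X_i<x$ almost surely get weight zero in $\hat r_n(x)$. Otherwise, fix $z\in\Sigma$ with $z>x$. Almost surely, \eqref{lag0} holds for almost every $s$. On $\{X_i<x\}$, substitute $s=(z-X_i)/y$ and integrate over $0<y<\rho$. This gives $|Y_i|\le b_1(1+(z-x)^{-\beta})$ for a constant $b_1$. Let $z\to z_+$ along a sequence, and argue symmetrically for $X_i>x$. We obtain, for $z_-<x<z_+$ and a constant $b_2$,
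\[
|\hat r_n(x)|\le b_2\big(1+(z_+-x)^{-\beta}+(x-z_-)^{-\beta}\big)\quad\text{almost surely},
\]
where a term with an infinite endpoint is omitted. The right side is integrable over $\Sigma$, as $\beta<1$.
\end{proof}

\subsection{Dynamical systems and reversal of time}

\begin{proof}[Proof of Corollary \ref{dyn}]
By duality, \eqref{decay} says that
\[
\|\E(\varphi(X_i)\mid X_{i+k})-\E\,\varphi(X_i)\|_\infty\le\Phi(k)\|\varphi\|_\CC.
\]
Since $X_{i+k}$ determines the rest of the orbit, this is \eqref{mixX} for the reversed sample $X_n,\dots,X_1$. Applied to $T^j\varphi$, it gives \eqref{mixY} for that sample and $k\ge1$, up to a constant factor, because the noise is independent and centred. The case $k=0$ holds because $Y_i$ is bounded. The estimators do not depend on the order of the sample, so Lemma \ref{fluct} is valid for each $n$. For bounded responses, weak dependence was used nowhere else.
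\end{proof}

\section{Examples and counterexamples}\label{examples}

\subsection{Piecewise expanding maps}
Let $T$ be an expanding map of $[0,1]$ with finitely many branches, each $C^2$ up to its endpoints. Suppose that $\inf f>0$ and that \eqref{decay} holds with $\CC=BV$; see \cite{L} and \cite[Section 3.1]{M1} for such maps. For a kernel of bounded variation we have $\beta=0$. The map $T$ is $1$-regular, being Lipschitz between finitely many jumps, and it belongs to the algebra $BV$. Corollary \ref{dyn} gives the bound $2\exp[-Lt^2nh]$ for the estimator of $T$, where \cite{M1} has $nh^2$ in the exponent. With $h_n=n^{-1/3}$, the error at almost every point is $O_\P(n^{-1/3})$.

\subsection{Why the corrections are needed}\label{counter}
The letters refer to the remarks after Theorem \ref{main}. In (a)--(f), the $X_i$ are independent, $Y_i=1$, $K=\Id_{[0,1]^d}$, and $\CC$ consists of all bounded measurable functions, with $C(\varphi)=\|\varphi\|_\infty$. The dependence and regularity hypotheses of \cite{M1} then hold for the densities below, with $\beta=0$ and $\alpha=1$.

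\smallskip\noindent(a) For $t=u^\alpha/2$, the event $\{|\hat f_n(x)-f(x)|>t-u^\alpha\}$ is certain, whereas the printed bound tends to $0$ as $n\to\infty$.

\smallskip\noindent(b), (e) Let $f(x)=\frac12+2x^3$ on $[0,1]$. For $x\in[\frac23,1]$ the bias is $-3x^2h+O(h^2)$, which exceeds $h$ in absolute value for small $h$. By the law of large numbers, \eqref{dev} fails on this interval for $u=h$, small $t$ and large $n$. Moreover $nh\hat f_n(x)$ is binomial. If $h\to0$ and $nh\to\infty$, the central limit theorem shows that the error is at least a constant times $h+(nh)^{-1/2}\ge n^{-1/3}$, with probability bounded away from $0$. So (iii) is sharp here, and no rate $n^{-a}$ with $a>\frac13$ holds.

\smallskip\noindent(c), (d) Let $f=1$ on $[0,1]^d$, and let $x$ be an interior point. With the factor $1/(nh)$, the estimator has mean $h^{d-1}$ for small $h$. With the factor $1/(nh^d)$, we have $\hat f_1(x)=h^{-d}$ with probability $h^d$. Taking $t=h^{-d}/2$ and $h\to0$ shows that the power $2d$ in \eqref{dev} cannot be lowered. Finally, $h_n=n^{-2}$ satisfies $nh_n^2=O(n^\eps)$, but then $\P(\hat f_n(x)=0)\to1$.

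\smallskip\noindent(f) For $j\ge2$, cut $[2^{-j},2^{-j+1}]$ into intervals of length $2^{-j^2}$ and keep every second one. Let $f$ be constant on the union $\Sigma$ of the intervals kept. For $h=2\cdot2^{-j^2}$ we have $\E\hat f_n=f/2$ on a subset of $\Sigma$ whose measure is asymptotic to $2^{-j-1}$. This is not $O(h^\gamma)$ for any $\gamma>0$.

\smallskip\noindent(g) Let $d=2$ and $K(y)=c_0(y_1y_2)_+^{24}\,\Id_{[-1,1]^2}(y)$, where $c_0$ normalises. For $a=10^{-j}$, $j\ge1$, consider the squares
\[
J_a=(-5a,5a)+[-a^{12},0]^2,\qquad P_a=(-4a,5a+a^2)+[0,a^2]^2.
\]
Let the $X_i$ be independent and uniform on the union $\Sigma$ of all these squares. Put $w=a^{-6}$ on $J_a$ and $w=0$ on $P_a$. Let $Y_i=\pm w(X_i)$ with independent fair signs, so that $r=0$. The dependence conditions of \cite{M1} hold for the space on which $C(\varphi)=\sup(1+w)|\varphi|$ is finite.

Let $z\in J_a$ and $x\in\Sigma$. Then $K_{h,x}(z)$ is at most $c_0\min(1,a^{12}/h)^{48}$ if $x\in J_a$, at most $c_0(3a^2/h)^{24}\Id_{\{h\ge a\}}$ if $x\in P_a$, and zero otherwise. Also $\|K_{h,x}\|_\infty\le c_0\min(1,1/h)^{48}$. Hence Assumption \ref{kernel} holds with $\beta=\frac12$. Assumption \ref{boundary} holds because the perimeters of the squares are summable.

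Take $h_n=2n^{-1/24}$ and $n=a^{-24}$. With probability bounded away from $0$, exactly one observation falls in $J_a$. At any $x\in P_a$, its kernel weight is at least $c_0(a/4)^{24}$, while the other weights add up to at most $nc_0(a/2)^{48}=c_0(a/4)^{24}$. Then $|\hat r_n|\ge a^{-6}/2$ on $P_a$, a set of measure $a^4$. So $\E\int_\Sigma|\hat r_n-r|\,dm$ is unbounded.

\begin{thebibliography}{HSFS}

\bibitem[A]{A} K. Azuma, \emph{Weighted sums of certain dependent random variables}, T\^ohoku Math. J. 19 (1967), 357--367.

\bibitem[BZ]{BZ} G. Blanchard, O. Zadorozhnyi, \emph{Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods}, Bernoulli 25 (2019); arXiv:1712.01934.

\bibitem[DD]{DD} J. Dedecker, P. Doukhan, \emph{A new covariance inequality and applications}, Stochastic Process. Appl. 106 (2003), 63--80.

\bibitem[DP]{DP} J. Dedecker, C. Prieur, \emph{New dependence coefficients. Examples and applications to statistics}, Probab. Theory Related Fields 132 (2005), 203--236.

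\bibitem[G]{G} M. I. Gordin, \emph{The central limit theorem for stationary processes}, Soviet Math. Dokl. 10 (1969), 1174--1176.

\bibitem[HS]{HS} H. Hang, I. Steinwart, \emph{A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning}, Ann. Statist. 45 (2017); arXiv:1501.03059.

\bibitem[HSFS]{HSFS} H. Hang, I. Steinwart, Y. Feng, J. A. K. Suykens, \emph{Kernel density estimation for dynamical systems}, J. Mach. Learn. Res. 19 (2018); arXiv:1607.03792.

\bibitem[K]{K} H. J. Kushner, \emph{Approximation and weak convergence methods for random processes}, MIT Press, 1984.

\bibitem[L]{L} C. Liverani, \emph{Decay of correlations for piecewise expanding maps}, J. Statist. Phys. 78 (1995), 1111--1129.

\bibitem[M1]{M1} V. Maume-Deschamps, \emph{Exponential inequalities and functional estimations for weak dependent datas; applications to dynamical systems}, arXiv:math/0604214 (2006). Our numbering and comments refer to the arXiv text.

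\bibitem[M2]{M2} V. Maume-Deschamps, \emph{Exponential inequalities and estimation of conditional probabilities}, in Dependence in Probability and Statistics, Lecture Notes in Statist. 187, Springer, 2006.

\bibitem[R]{R} E. Rio, \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}, Math\'ematiques et Applications 31, Springer, 2000.

\bibitem[YS]{YS} Z. Yuan, M. Spindler, \emph{An improved Bernstein-type inequality for $\CC$-mixing-type processes and its application to kernel smoothing}, arXiv:2208.11481. Also listed as Z. Yuan, H. Dette, \emph{Exponential inequalities for some mixing processes and dynamic systems}.

\end{thebibliography}

\end{document}
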